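# THE CONJUGATE GRADIENT METHOD WITH AVERAGING AND RESTARTS FOR ARBITRARY NON-SYMMETRIC, POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

The conjugate gradient (CG) method [8] needs $O(\sqrt\kappa)$ steps per digit of accuracy for a system

$$Ax=b$$

whose matrix is symmetric and positive definite with condition number $\kappa$. Shin, Kim and Song [13] asked why this method and the steepest descent (SD) method also work on the non-symmetric matrices of some discretized elliptic problems. Let $A_S$ and $A_N$ be the symmetric and skew-symmetric parts of $A$, and let $\lambda_1>0$ and $\kappa$ be the least eigenvalue and the condition number of $A_S$. They proved convergence under conditions which require $\|A_N\|<\lambda_1/(2\kappa)$, with bounds of at least order $\kappa$ steps per digit. For a convection-diffusion equation with mesh width $h$, this asks for $\|A_N\|=O(h^2)$, whereas $\|A_N\|$ is of order $h^{-1}$.

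In this paper we find the worst-case behavior of the usual CG recurrence without any restriction on the size of $A_N$. Arithmetic is exact, and non-symmetry is measured by

$$\nu:=\frac{\|A_NA_S^{-1/2}\|}{\sqrt{\lambda_1}}\le\frac{\|A_N\|}{\lambda_1}.$$

For convection-diffusion with a Lipschitz velocity, $\nu$ stays bounded as $h\to0$. Put $\varphi(w):=\sqrt{1+w^2}-1$. We prove that, for every positive definite $A$, a running average $y^k$ of the CG iterates satisfies

$$\|b-Ay^k\|\le e^{-\varphi(w_k)}\|b-Ax^0\|,\qquad w_k:=\frac{k}{2\sqrt\kappa+15\nu k}.\tag{1.1}$$

For all $k$, all $\nu$ and all $\kappa\ge2$, this is sharp up to an absolute factor in $w_k$.

It follows that **CG, restarted from this average, converges for every positive definite matrix**. With a restart rule that uses no information about $A$, it needs

$$O\big((1+\nu)(1+\nu+\sqrt\kappa)\big)$$

steps per digit. When $\kappa\ge2$ and $\nu\le\sqrt\kappa$, no Krylov space method has a smaller worst-case order, not even full GMRES [12]. Both the averaging and the restarts are needed for convergence in general. We also prove that CG with neither of them reduces the energy error by a factor $\tau$ within $12\sqrt\kappa\log(e/\tau)$ steps if $\nu\log(e/\tau)\le1/20$, and that $\nu<1$ is the exact worst-case condition for the SD method.

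Our CG results concern the usual coefficient $\beta_k=\|r^{k+1}\|^2/\|r^k\|^2$. The coefficient in [13] agrees with it for symmetric matrices but not in general, and we make no claim about that variant.

Short recurrences that are optimal at every step exist only for special matrices [5]. Eisenstat, Elman and Schultz [4] proved that truncated and restarted minimal residual methods need $O(\kappa+\|A_N\|^2/\lambda_1^2)$ steps per digit. Our bound never has a larger order, and for convection-diffusion it is $O(h^{-1})$ instead of $O(h^{-2})$. Other fast methods with short recurrences need more than products with $A$. Chebyshev iteration [10] needs an enclosure of the spectrum, Widlund's method [14] solves systems with $A_S$, and the method of Chen and Wei [3] uses spectral bounds and treats $A_S$ and $A_N$ separately. Analyses of perturbed CG recurrences [2, 6, 7] assume a small perturbation or give a rate of SD type. We know of no earlier accelerated bound for the CG recurrence that allows an arbitrary skew-symmetric part.

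The average $y^k$ is a known residual smoothing [8, 15]. As in [13], our convergence proofs avoid Krylov spaces. For symmetric matrices, Karimi and Vavasis [9] obtained the order $\sqrt\kappa$ in such a direct way from a potential function. Our main tool is a quantity that CG conserves when $A_N=0$ and whose drift can be controlled otherwise. Its form was suggested by the integrals of the discrete Neumann system [11].

We now fix the notation. Matrices are real, and $(x,y)$ and $\|x\|$ are the Euclidean inner product and norm. Positive definiteness of $A$ means that of $A_S=(A+A^t)/2$, and $A_N=(A-A^t)/2$. We write

$$\|x\|_S^2:=(x,A_Sx)=(x,Ax).$$

Multiplying $A$ and $b$ by a positive number changes neither the iterates nor $\kappa$ and $\nu$. Hence, from here through the proof of Theorem 2.7, we assume that

$$\lambda_1=1,\qquad\text{so that}\qquad I\le A_S\le\kappa I.$$

Two lemmas contain all that we need about $A_N$.

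**LEMMA 1.1.** *For any vector $x$,*

$$(x,A_Nx)=0,\qquad \|A_Nx\|\le\nu\|x\|_S,\qquad \|A_S^{-1/2}A_Nx\|\le\nu\|x\|.$$

*Proof.* The first relation is skew-symmetry and the second is the definition of $\nu$. The third holds because $A_S^{-1/2}A_N=-(A_NA_S^{-1/2})^t$. ∎

**LEMMA 1.2.** *Let $\mu>0$ and $R:=(I+\mu^2A_S)^{-1}$. For any vector $q$, the number $Y:=(q,(I-R)q)$ satisfies*

$$Y\ge\frac{\mu^2}{1+\mu^2}\|q\|^2,\qquad \|R^{1/2}A_Nq\|\le\frac\nu\mu\sqrt{2Y},\qquad |(A_Nq,Rq)|\le\frac{\nu}{2\mu}Y.$$

*Proof.* The first inequality follows from $A_S\ge I$. Put $u=Rq$ and $v=q-u=\mu^2A_Su$. Then

$$Y=(u+v,v)=\mu^2\|u\|_S^2+\|v\|^2.$$

Since $R\le I$ and $R\le\mu^{-2}A_S^{-1}$, Lemma 1.1 gives

$$\|R^{1/2}A_Nq\|\le\|A_Nu\|+\mu^{-1}\|A_S^{-1/2}A_Nv\|\le\frac\nu\mu\big(\mu\|u\|_S+\|v\|\big)\le\frac\nu\mu\sqrt{2Y}.$$

Finally, $|(A_Nq,u)|=|(v,A_Nu)|\le\nu\|v\|\|u\|_S\le\nu Y/(2\mu)$. ∎

## 2. Convergence proofs

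Throughout, $r^k=b-Ax^k$ and $r^0\ne0$. If a residual vanishes, the method stops, and from that index on all iterates and averages are taken to be the solution. We treat the SD method first.

**THEOREM 2.1.** *If $\nu<1$, then the SD method*

$$x^{k+1}=x^k+\alpha_kr^k,\qquad \alpha_k=\frac{(r^k,r^k)}{(r^k,Ar^k)},$$

*satisfies*

$$\|r^k\|\le\sqrt\kappa\left(1-\frac{2(1-\nu)}{\kappa+1}\right)^k\|r^0\|.$$

*Proof.* Suppose that $r^{k+1}\ne0$. The unit vectors $u$ and $v$ along $r^k$ and $r^{k+1}$ are orthogonal. Put

$$a=\|u\|_S^2,\qquad a'=\|v\|_S^2,\qquad s=(v,A_Su),\qquad t=(v,A_Nu).$$

Then $\alpha_k=1/a$, $\alpha_{k+1}=1/a'$ and $\|r^{k+1}\|=|s+t|\,\|r^k\|/a$.

Let $m_1\le m_2$ be the eigenvalues of the compression of $A_S$ to the plane of $u$ and $v$. They lie in $[1,\kappa]$. The number $|t|$ is the same for every orthonormal basis of this plane. Using the eigenvectors and Lemma 1.1, we get $|t|\le\nu\sqrt{m_1}\le\nu m_1$. Since $2|s|\le m_2-m_1$,

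$$aa'=m_1m_2+s^2\ge(m_1+|s|)^2.$$

Also $\sqrt{aa'}\le(m_1+m_2)/2\le m_1(\kappa+1)/2$. Therefore

$$\frac{\sqrt{\alpha_{k+1}}\,\|r^{k+1}\|}{\sqrt{\alpha_k}\,\|r^k\|}=\frac{|s+t|}{\sqrt{aa'}}\le1-\frac{(1-\nu)m_1}{\sqrt{aa'}}\le1-\frac{2(1-\nu)}{\kappa+1}.$$

Multiply these inequalities and use $\kappa^{-1}\le\alpha_j\le1$. ∎

The next theorem is our main result.

**THEOREM 2.2.** *Let $A$ be any positive definite matrix. The CG method*

$$
\begin{aligned}
p^0&=r^0,\\
x^{k+1}&=x^k+\alpha_kp^k,&\alpha_k&=\frac{(r^k,r^k)}{(p^k,Ap^k)},\\
r^{k+1}&=r^k-\alpha_kAp^k,\\
p^{k+1}&=r^{k+1}+\beta_kp^k,\qquad&\beta_k&=\frac{(r^{k+1},r^{k+1})}{(r^k,r^k)}
\end{aligned}
$$

*does not break down. Define*

$$y^k:=\frac{\sum_{j=0}^k\|r^j\|^{-2}x^j}{\sum_{j=0}^k\|r^j\|^{-2}},\qquad s^k:=b-Ay^k.$$

*Then $\|s^k\|$ is non-increasing, and for every $k$,*

$$\|s^k\|\le e^{-\varphi(w_k)}\|r^0\|,\qquad w_k=\frac{k}{2\sqrt\kappa+15\nu k}.$$

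In the next three lemmas, $k$ is an index with $r^k\ne0$. We use the notations

$$D_k:=\|r^k\|^{-2},\qquad q^k:=D_kp^k,\qquad P_k:=\|q^k\|^2,\qquad H_k:=\|q^k\|_S^2,$$

with $q^{-1}=0$ and $P_{-1}=H_{-1}=0$. The recurrence becomes

$$q^k=q^{k-1}+D_kr^k,\qquad r^{k+1}=r^k-\frac{Aq^k}{H_k}.\tag{2.1}$$

The following identities are classical [8], and they do not depend on symmetry.

**LEMMA 2.3.** *We have $H_k>0$ and*

$$(r^k,q^k)=1,\qquad (r^{k+1},q^k)=0,\qquad P_k=P_{k-1}+D_k,\qquad s^k=q^k/P_k.$$

*In particular, $\|s^k\|^2=1/P_k$.*

*Proof.* Assume $(r^k,q^{k-1})=0$, which is true for $k=0$. By (2.1), $(r^k,q^k)=1$ and $P_k=P_{k-1}+D_k$. Hence $q^k\ne0$, $H_k>0$ and $(r^{k+1},q^k)=1-H_k/H_k=0$. This completes the induction. Finally, $s^k=\sum_{j\le k}D_jr^j/\sum_{j\le k}D_j=q^k/P_k$. ∎

**LEMMA 2.4.** *With $\ell_k:=\sqrt\kappa+\sqrt2\,\nu k$,*

$$H_{k-1}+H_k\le\ell_k^2D_k.$$

*Proof.* For $0\le j\le k$, put

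$$h_j=\sqrt{\frac{H_{j-1}+H_j}{D_j}},\qquad c_j=\frac{(q^j,A_Sq^{j-1})}{D_j},\qquad n_j=\frac{(q^j,A_Nq^{j-1})}{D_j}.$$

Since $\|q^j-q^{j-1}\|_S^2=D_j^2\|r^j\|_S^2\le\kappa D_j$, we have $h_j^2\le\kappa+2c_j$. Moreover, $n_j=(r^j,A_Nq^{j-1})=(r^j,A_Nq^j)$. So Lemma 1.1 gives

$$|n_j|\le\nu\sqrt{\min(H_{j-1},H_j)/D_j}\le\nu h_j/\sqrt2.$$

For $j<k$, the relation $Aq^j=H_j(r^j-r^{j+1})$ and Lemma 2.3 give

$$(q^{j+1},Aq^j)=H_jD_{j+1}(r^j,r^{j+1}),\qquad (q^{j-1},Aq^j)=H_jD_j(r^j,r^{j+1}).$$

Thus $c_{j+1}+n_{j+1}=c_j-n_j$. As $c_0=0$, we obtain

$$h_k^2\le\kappa+\sqrt2\,\nu\sum_{j<k}(h_j+h_{j+1}).$$

The numbers $\ell_j$ satisfy this relation with equality, and $h_0\le\ell_0$. If $k\ge1$ and $h_j\le\ell_j$ for all $j<k$, then

$$h_k^2-\sqrt2\,\nu h_k\le\ell_k^2-\sqrt2\,\nu\ell_k.$$

Since $\ell_k>\sqrt2\,\nu$, this implies $h_k\le\ell_k$. ∎

The next lemma takes the place of the global orthogonality that is lost when $A_N\ne0$. Fix $\mu>0$, let $R$ be as in Lemma 1.2, and put

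$$\eta:=\mu\nu,\qquad X_k:=(r^k,Rr^k),\qquad Y_k:=(q^k,(I-R)q^k),$$

$$\delta_k:=\frac{Y_k}{\mu^2H_k},\qquad \Delta_k:=\sum_{0\le j<k}\delta_j.$$

The parameter $\mu$ occurs only in the analysis.

**LEMMA 2.5.** *We have*

$$4X_kY_k\le(1+3\eta\Delta_k)^2\tag{2.2}$$

*and*

$$(1-2\eta)\Delta_{k+1}\le\sum_{j=0}^kD_jX_j\le1+(1+2\eta)\Delta_{k+1}.\tag{2.3}$$

*Proof.* For any vectors $r$ and $q$, define

$$\rho(r,q):=\Big[4(r,Rr)\,(q,(I-R)q)+\big(2(r,Rq)-1\big)^2\Big]^{1/2}.$$

Put $W_j=(r^j,Rq^{j-1})$ and $Z_j=(r^j,Rq^j)$. We follow $\rho$ through the $j$th step, for $0\le j\le k$.

First, (2.1) and $(r^j,q^{j-1})=0$ give

$$Z_j=W_j+D_jX_j,\qquad Y_j=Y_{j-1}+D_j(1-2W_j-D_jX_j).\tag{2.4}$$

Hence $4X_j(Y_j-Y_{j-1})=(2W_j-1)^2-(2Z_j-1)^2$, that is,

$$\rho(r^j,q^j)=\rho(r^j,q^{j-1}).\tag{2.5}$$

Next write $r^{j+1}=\tilde r-f^j$, where

$$\tilde r=r^j-A_Sq^j/H_j,\qquad f^j=A_Nq^j/H_j.$$

From $A_SR=\mu^{-2}(I-R)$ and $(r^j,q^j)=1$, we get

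$$(\tilde r,Rq^j)=Z_j-\delta_j\tag{2.6}$$

and

$$(\tilde r,R\tilde r)=X_j-\frac{2(1-Z_j)}{\mu^2H_j}+\frac{H_j-\mu^{-2}Y_j}{\mu^2H_j^2}=X_j+\frac{2Z_j-1-\delta_j}{\mu^2H_j}.$$

So replacing $r^j$ by $\tilde r$ adds $4\delta_j(2Z_j-1-\delta_j)$ to the first term of $\rho^2$ and subtracts the same amount from the second. Thus

$$\rho(\tilde r,q^j)=\rho(r^j,q^j).\tag{2.7}$$

It remains to account for $f^j$. By Lemma 1.2,

$$4Y_j\|R^{1/2}f^j\|^2\le8\eta^2\delta_j^2,\qquad 2|(f^j,Rq^j)|\le\eta\delta_j.\tag{2.8}$$

Now $\rho(r,q^j)$ is the Euclidean length of the vector with the two blocks $2\sqrt{Y_j}\,R^{1/2}r$ and $2(r,Rq^j)-1$. This vector is affine in $r$. The triangle inequality and (2.8) therefore give

$$\rho(r^{j+1},q^j)\le\rho(\tilde r,q^j)+3\eta\delta_j.$$

Combining this with (2.5), (2.7) and $\rho(r^0,q^{-1})=1$, we obtain

$$\rho(r^k,q^k)\le1+3\eta\Delta_k,\qquad \rho(r^{k+1},q^k)\le1+3\eta\Delta_{k+1}.$$

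The first inequality implies (2.2). The second implies

$$-\tfrac32\eta\Delta_{k+1}\le W_{k+1}\le1+\tfrac32\eta\Delta_{k+1}.$$

By (2.4) and (2.6), $W_{j+1}=W_j+D_jX_j-\delta_j-(f^j,Rq^j)$. Since $W_0=0$,

$$\sum_{j=0}^kD_jX_j=W_{k+1}+\Delta_{k+1}+\sum_{j=0}^k(f^j,Rq^j).$$

The last sum has modulus at most $\eta\Delta_{k+1}/2$ by (2.8). This proves (2.3). ∎

We can now prove the main theorem by choosing $\mu$ according to the progress made in $k$ steps.

*Proof of Theorem 2.2.* Lemma 2.3 shows that there is no breakdown and that $\|s^k\|$ does not increase. Let $k\ge1$ and $r^k\ne0$. Put

$$g_j=\log\frac{P_j}{P_{j-1}}>0,\qquad G=\sum_{j=1}^kg_j,\qquad w=\tfrac12\sqrt{G(G+4)}.$$

Then $\|s^k\|/\|r^0\|=e^{-G/2}=e^{-\varphi(w)}$, and we must show that $w\ge w_k$. This is clear if $15\nu w>1$. So suppose that $15\nu w\le1$, and choose

$$B=G+4,\qquad \mu^2=G/B.$$

Then $\eta B=2\nu w\le2/15$.

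We claim that $\Delta_j\le B$ for $0\le j\le k+1$. This holds for $j=0$. Assume it for some $j\le k$. For $1\le i\le j$, (2.2) and Lemma 1.2 give

$$4X_iY_i\le(7/5)^2<2,\qquad Y_i\ge\frac{G}{2G+4}P_i.$$

Since $D_i/P_i=1-e^{-g_i}\le g_i$, it follows that $D_iX_i\le(G+2)g_i/G$. Also $D_0X_0\le1$, because $R\le I$. By (2.3),

$$(1-2\eta)\Delta_{j+1}\le G+3<B-\tfrac4{15}\le(1-2\eta)B.$$

In particular $1-2\eta>0$, and the claim follows.

We now bound $\Delta_{k+1}$ from below. As $\mu<1$, Lemma 1.2 gives $\delta_j\ge P_j/(2H_j)$. By the Schwarz inequality and Lemma 2.4, for $1\le j\le k$,

$$\delta_{j-1}+\delta_j\ge\frac{(\sqrt{P_{j-1}}+\sqrt{P_j})^2}{2(H_{j-1}+H_j)}\ge\frac{(\sqrt{P_{j-1}}+\sqrt{P_j})^2}{2\ell_k^2(P_j-P_{j-1})}=\frac{\coth(g_j/4)}{2\ell_k^2}\ge\frac{2}{\ell_k^2g_j}.$$

Summing over $j$ and using $\sum_{j=1}^k1/g_j\ge k^2/G$, we get

$$B\ge\Delta_{k+1}\ge\frac{k^2}{\ell_k^2G}.$$

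Hence $w=\frac12\sqrt{GB}\ge k/(2\ell_k)\ge w_k$. ∎

The average costs one extra vector and no extra matrix or inner products. Indeed, with $\theta_k=D_k/P_k$, we have $\theta_0=1$ and

$$\theta_k^{-1}=1+\beta_{k-1}\theta_{k-1}^{-1},\qquad y^k=y^{k-1}+\theta_k(x^k-y^{k-1}),\qquad s^k=\theta_kp^k.$$

By Theorem 2.2, restarting from $y^m$ every $m$ steps gives linear convergence for every positive definite $A$ and every $m\ge1$. The following rule chooses the cycle lengths automatically.

**THEOREM 2.6.** *Let $A$ be any positive definite matrix. Set $M=1$ and repeat the following cycle, in which indices are counted from the start of the cycle.*

1. *Run the CG method until the first $k\ge1$ such that $\|s^k\|\le e^{-k/M}\|s^0\|$ or $k=M$.*
2. *If this inequality does not hold, double $M$.*
3. *Take $y^k$ as the starting point of the next cycle.*

*Then, for $0<\tau<1$, the residual norm of the current average is at most $\tau$ times the initial residual norm once the total number of steps is at least*

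$$1200\,(1+\nu)(1+\nu+\sqrt\kappa)\big(2+\log(1/\tau)\big).$$

*Proof.* Put

$$m=\left\lceil\frac{\sqrt\kappa}{1+\nu}\right\rceil,\qquad M_*=600(1+\nu)(1+\nu+\sqrt\kappa).$$

Then $1/w_m\le17(1+\nu)$. Since $\varphi$ is increasing and $\varphi(w)=w^2/(1+\sqrt{1+w^2})$,

$$\varphi(w_m)\ge\frac1{600(1+\nu)^2}\ge\frac m{M_*}.$$

Call a cycle successful if it ends with the inequality in step 1 satisfied. As $m\le M_*$, Theorem 2.2 shows that every cycle with $M\ge M_*$ is successful. Hence $M<2M_*$ at all times. The lengths of the unsuccessful cycles are distinct powers of two below $M_*$, so their sum is less than $2M_*$.

After $K$ steps, at least $K-4M_*$ steps therefore belong to completed successful cycles. The residual norm of the average never increases, so its ratio to the initial norm is at most $\exp(-(K-4M_*)/(2M_*))$. This is at most $\tau$ when $K\ge2M_*(2+\log(1/\tau))$. ∎

When $\nu$ is small, the CG iterates themselves become accurate. Let $x^*=A^{-1}b$.

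**THEOREM 2.7.** *Let $0<\tau<1$ and $\nu\log(e/\tau)\le1/20$. Then the CG method of Theorem 2.2, without averaging or restarts, satisfies*

$$\|x^m-x^*\|_S\le\tau\|x^0-x^*\|_S$$

*for some $m\le12\sqrt\kappa\log(e/\tau)$.*

*Proof.* As in [13], we follow $E_k:=(r^k,A_S^{-1}r^k)$. Put

$$\Lambda=\log(e/\tau),\qquad t_k=\frac1{H_kE_k},\qquad \sigma_k=\sum_{j<k}t_j.$$

Take $\mu=1$ and write $\rho_k=1+3\nu\Delta_k$. Since $A_S\ge I$, we have $E_k\le2X_k$ and $P_k\le2Y_k$. So (2.2) gives

$$E_kP_k\le\rho_k^2,\qquad \delta_k=E_kY_kt_k\le\tfrac12\rho_k^2t_k.\tag{2.9}$$

Thus $\rho_k^{-1}-\rho_{k+1}^{-1}\le3\nu\delta_k/\rho_k^2\le\frac32\nu t_k$, and $\rho_k^{-1}\ge1-\frac32\nu\sigma_k$.

Let $m\le\infty$ be the first index with $r^m=0$ or $\sigma_m>3\Lambda$. For $k<m$ we have $\rho_k\le4/3$. Split $r^{k+1}=\tilde r-f^k$ as in Lemma 2.5. Then $(\tilde r,A_S^{-1}\tilde r)=E_k(1-t_k)$, so $t_k\le1$. Lemma 1.1 gives $\|A_S^{-1/2}f^k\|\le\nu\sqrt{P_k}/H_k$. By (2.9),

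$$\sqrt{E_{k+1}/E_k}\le\sqrt{1-t_k}+\nu\rho_kt_k\le1-\frac{t_k}2+\frac{t_k}{15}\le e^{-t_k/3}.\tag{2.10}$$

Next we bound $m$. For $k<m$ we have $\sigma_{k+1}\le4\Lambda$, and so $\Delta_{k+1}\le\frac{32}9\Lambda$ by (2.9). Then (2.3) gives $\sum_{j\le k}D_jX_j\le5\Lambda$. By Lemma 2.4, for $j\le k$,

$$D_jX_jt_j=\frac{D_j}{H_j}\cdot\frac{X_j}{E_j}\ge\frac1{2\ell_k^2}.$$

Summing the square roots and using the Schwarz inequality, we find

$$k+1\le\sqrt{40}\,\Lambda\ell_k\le\sqrt{40}\,\Lambda\sqrt\kappa+0.45k.$$

Hence $k+1\le12\Lambda\sqrt\kappa$ for every $k<m$, and $m\le12\Lambda\sqrt\kappa$.

By (2.10) and the definition of $m$, $\sqrt{E_m}\le e^{-\Lambda}\sqrt{E_0}$. With $z=x^*-x^k$, we have $E_k=\|z\|_S^2+\|A_S^{-1/2}A_Nz\|^2$, which lies between $\|z\|_S^2$ and $(1+\nu^2)\|z\|_S^2$. Since $\sqrt{1+\nu^2}<e$, the theorem follows. ∎

We return to the elliptic problems that motivated [13]. Let $v$ be a Lipschitz vector field on $[0,1]^d$, and consider

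$$-\Delta u+\tfrac12\big(v\cdot\nabla u+\operatorname{div}(vu)\big)=f$$

with zero boundary values. If $\operatorname{div}v=0$, the first-order term is $v\cdot\nabla u$. On a uniform grid of width $h\le1/2$, let $A_S$ be the standard $(2d+1)$-point approximation of $-\Delta$, and let

$$(A_Nu)(\xi)=\sum_{i=1}^d\frac{v_i^+(\xi)u(\xi+he_i)-v_i^-(\xi)u(\xi-he_i)}{2h},\qquad v_i^\pm(\xi)=v_i(\xi\pm he_i/2).$$

Let $V=(\sum_i\max|v_i|^2)^{1/2}$, and let $V'$ be the sum of the Lipschitz constants of the $v_i$.

**COROLLARY 2.8.** *For these matrices, $\sqrt\kappa\le h^{-1}$ and*

$$\nu\le\frac V{\sqrt{8d}}+\frac{V'}{16d}.$$

*Hence, for every fixed $v$, the method of Theorem 2.6 needs $O(h^{-1}\log(e/\tau))$ steps. Theorems 2.1 and 2.7 apply on all grids when this bound on $\nu$ satisfies their hypotheses.*

*Proof.* The matrix $A_N$ is skew-symmetric. We have $\lambda_1=4dh^{-2}\sin^2(\pi h/2)\ge8d$ and $\|A_S\|\le4dh^{-2}$. With the forward and backward difference quotients $\partial_i^\pm$,

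$$A_Nu=\frac12\sum_i\left(v_i^+\partial_i^+u+v_i^-\partial_i^-u+\frac{v_i^+-v_i^-}{h}\,u\right).$$

Since $\sum_i\|\partial_i^\pm u\|^2\le\|u\|_S^2$ for either sign,

$$\|A_Nu\|\le V\|u\|_S+\tfrac12V'\|u\|\le\left(V+\frac{V'}{2\sqrt{\lambda_1}}\right)\|u\|_S.$$

Dividing by $\sqrt{\lambda_1}$ gives the bound on $\nu$. ∎

## 3. Sharpness proofs

We start with an example in which the CG recurrence can be solved exactly.

**THEOREM 3.1.** *Let $\nu>0$ and*

$$A=\begin{pmatrix}1&-\nu\\ \nu&1\end{pmatrix}.$$

*For every $r^0\ne0$, the method of Theorem 2.2 gives $\|r^k\|^2=(1+k^2\nu^2)\|s^k\|^2$ and*

$$\frac{\|s^k\|^2}{\|r^0\|^2}=\prod_{j=1}^k\left(1+\frac1{j^2\nu^2}\right)^{-1}>\frac{\pi/\nu}{\sinh(\pi/\nu)}.$$

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$, so that $A$ is multiplication by $1+i\nu$ and $H_k=P_k$. By (2.1),

$$\overline{q^k}\,r^k=\overline{q^{k-1}}\,r^k+1,\qquad \overline{q^k}\,r^{k+1}=\overline{q^k}\,r^k-(1+i\nu).$$

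By induction, no residual vanishes, and

$$\overline{q^{k-1}}\,r^k=-ik\nu,\qquad \overline{q^k}\,r^k=1-ik\nu.$$

Thus $P_{k-1}\|r^k\|^2=k^2\nu^2$ and $P_k\|r^k\|^2=1+k^2\nu^2$. Now use $\|s^k\|^2=1/P_k$ and Euler's product for $\sinh$. ∎

This example has three consequences.

- Without restarts, $\|r^k\|\to\infty$ and $\|s^k\|$ has a positive limit, however small $\nu$ is.
- If $\nu\ge1$, then $\|r^{k+1}\|^2/\|r^k\|^2=(k+1)^2\nu^2/(1+k^2\nu^2)\ge1$. So restarting from $x^k$ instead of $y^k$ fails for every choice of cycle lengths. Cycles of length one give the SD method, so the condition in Theorem 2.1 is sharp.
- The error norm is proportional to $\|r^k\|$, so it never falls below $e^{-\pi/(2\nu)}$ times its initial value. Thus a bound on $\nu\log(1/\tau)$ is necessary in Theorem 2.7.

The last theorem shows that (1.1) has the right form, and it compares Theorem 2.6 with all Krylov space methods. The polynomial arguments are classical; see [1] for a related use of ellipses.

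**THEOREM 3.2.** *Let $\kappa\ge2$, $\nu\ge0$ and $k\ge1$ be given. Consider the positive definite matrices, of any order, with $\lambda_1=1$, $\|A_S\|=\kappa$ and $\|A_NA_S^{-1/2}\|\le\nu$.*

*(a) For one such matrix and some $r^0\ne0$, the method of Theorem 2.2 gives*

$$\|s^k\|\ge e^{-\varphi(60w_k)}\|r^0\|.$$

*(b) For one such matrix and some $r^0\ne0$, every real polynomial $Q$ of degree at most $k$ with $Q(0)=1$ satisfies*

$$\|Q(A)r^0\|\ge\exp\left(-\frac{11k}{(1+\nu)\sqrt\kappa}\right)\|r^0\|.$$

*Proof.* (a) For $t\ge0$ we have $\log\cosh t\le2\varphi(t)\le\varphi(2t)$, by comparison of derivatives.

Let $z_0,\dots,z_k$ be the extreme points of the Chebyshev polynomial $T_k$ transplanted to $[1,\kappa]$, and let $L_0,\dots,L_k$ be their Lagrange polynomials. The signs of $L_j(0)$ alternate. Hence, as $\kappa\ge2$,

$$\sum_j|L_j(0)|=T_k\left(\frac{\kappa+1}{\kappa-1}\right)=\cosh\big(2k\operatorname{artanh}\kappa^{-1/2}\big)\le\cosh\frac{5k}{2\sqrt\kappa}.$$

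Take $A=\operatorname{diag}(z_j)$, and let $r^0$ have the entries $|L_j(0)|^{1/2}$. We have $s^k=Q(A)r^0$ for a polynomial $Q$ of degree at most $k$ with $Q(0)=1$. So

$$1=\sum_jL_j(0)Q(z_j)\le\|r^0\|\|s^k\|,$$

and $\|s^k\|/\|r^0\|\ge\|r^0\|^{-2}\ge e^{-\varphi(5k/\sqrt\kappa)}$.

If $\nu>0$, we may instead take the matrix of Theorem 3.1, append the diagonal entry $\kappa$, and extend $r^0$ by zero. Since $\sinh t\le t\cosh t$, this gives $\|s^k\|/\|r^0\|\ge e^{-\varphi(\pi/\nu)}$. One of the two examples proves (a), because

$$\min\{5k/\sqrt\kappa,\ \pi/\nu\}\le(10+15\pi)w_k<60w_k.$$

(b) Put $c=(\kappa+1)/2$, $a=(\kappa-1)/2$, $a'=\nu(\sqrt\kappa+1)/2$ and

$$z(\zeta)=c-\frac{a+a'}{2}\,\zeta^{-1}-\frac{a-a'}{2}\,\zeta.$$

For $|\zeta|=1$, the point $z(\zeta)=x+iy$ satisfies $1\le x\le\kappa$ and

$$y^2=(a'/a)^2(x-1)(\kappa-x)\le(a'/a)^2(\sqrt\kappa-1)^2x=\nu^2x.\tag{3.1}$$

The function $z$ vanishes at $\gamma=(a+a')/(c+\sqrt{\kappa+a'^2})\in(0,1)$. Since $a\ge\kappa/4\ge\sqrt\kappa/3$ and $a'\ge\nu\sqrt\kappa/2$,

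$$\log\frac1\gamma\le\frac1\gamma-1=\frac1{a+a'}\left(1+\frac{\kappa}{\sqrt{\kappa+a'^2}+a'}\right)\le\frac{3+8}{(1+\nu)\sqrt\kappa}.$$

The polynomial $\zeta^kQ(z(\zeta))$ has the value $\gamma^k$ at $\gamma$. If $\Pi$ is the Poisson measure of the point $\gamma$ on the unit circle, it follows that

$$\gamma^{2k}\le\int|Q(z(\zeta))|^2\,d\Pi(\zeta).$$

The integrands lie in a finite-dimensional space. By Carathéodory's theorem, we may replace $\Pi$, for all $Q$ at once, by a probability measure with masses $\pi_j$ at finitely many points $\zeta_j$.

Let $A$ be the direct sum of $\operatorname{diag}(1,\kappa)$ and the real $2\times2$ matrices of multiplication by $z(\zeta_j)$. By (3.1), it belongs to the stated class. Let $r^0$ vanish on the diagonal summand and have norm $\sqrt{\pi_j}$ on the $j$th block. Then $\|r^0\|=1$ and

$$\|Q(A)r^0\|^2=\sum_j\pi_j|Q(z(\zeta_j))|^2\ge\gamma^{2k}.\qquad∎$$

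Any method whose $k$th iterate lies in $x^0+\operatorname{span}\{r^0,\dots,A^{k-1}r^0\}$ has a residual of the form $Q(A)r^0$. In the worst case over the class of Theorem 3.2, it therefore needs at least $\frac1{11}(1+\nu)\sqrt\kappa\log(1/\tau)$ steps. For $\kappa\ge2$, $\nu\le\sqrt\kappa$ and $\tau\le1/2$, the restarted CG method of Theorem 2.6 attains this number up to an absolute factor.
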